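# A universal and bi-Lipschitz point-cloud network in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A network for 3D point clouds should ignore rigid motions and permutations, retain all other information stably, and scale linearly with the number $n$ of points. We show that these requirements are compatible up to logarithmic factors in the cost. We construct an invariant feature map with $n(\log n)^{O(1)}$ coordinates that can be evaluated in near-linear time. It reproduces the Procrustes matching distance between any two clouds up to a factor polynomial in $n$, including clouds with symmetries or coincident points. Followed by an MLP, it approximates every continuous invariant function.

## 1 Introduction

The shape of a point cloud depends neither on its position in space nor on the order of its points. An invariant architecture is *complete* if it discards nothing else. Completeness is the essential requirement for universality, and a central question is how much computation it takes.

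Dym and Maron (2021) obtained universality from high-order representations of the rotation group. Finkelshtein et al. (2022) gave a simple architecture of this kind, with hidden tensors of size $3^K n$. Its attraction is that the cost is linear in $n$ for fixed $K$. However, Hordan et al. (2026) showed that separating polynomials need degree at least $n^2/4-1$, so $K$ cannot stay fixed in the polynomial model.

Other complete constructions have polynomial cost. Several attach features to pairs of points (Widdowson and Kurlin, 2023; Delle Rose et al., 2023; Hordan et al., 2024). Dym et al. (2026) proved that scalar and vector features suffice. Their guarantee for all clouds at once uses $6n+1$ heads of all-to-all message passing, hence order $n^3$ operations. Exact congruence can be decided in $O(n\log n)$ time (Alt et al., 1988), but that algorithm makes discontinuous choices. Continuous canonicalization is impossible for both permutations and rotations (Dym et al., 2024).

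Completeness alone also allows very different shapes to have almost equal features. The quantitative remedy is a *bi-Lipschitz* feature map, which smooth invariants generally cannot provide (Cahill et al., 2024). Such maps are known for finite groups (Eriksson-Bique, 2018; Balan et al., 2022; Cahill et al., 2022). For permutations together with rigid motions, Sverdlov et al. (2025) showed that standard complete models are not bi-Lipschitz already in the plane, and proposed a bi-Lipschitz alternative.

This paper gives a bi-Lipschitz feature map for all 3D clouds with **near-linear running time, near-linear dimension and polynomial distortion**. The time and the dimension are optimal up to logarithmic factors. We know of no earlier bi-Lipschitz invariant for this problem that runs in subquadratic time, with any distortion.

Two ideas drive the construction. First, although a frame cannot be chosen continuously, a bounded number of weighted *axes* can be chosen stably and quickly. This uses the failure of the Borsuk–Ulam theorem for $SO(3)$ (Conner and Montgomery, 1962; Bartsch, 1992). Second, a cloud with structure at arbitrarily many scales can be stably rewritten as $O(n)$ weighted, well-separated points.

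### 1.1 Preliminaries

**Distances.** Let $n\ge2$ and $X,Y\in\mathbb R^{3\times n}$. The *Procrustes matching distance* $d(X,Y)$ is the least Frobenius distance between $X$ and a copy of $Y$ that has been permuted and moved by an isometry. We write $d_+$ when reflections are excluded, and $d_0$ when only permutations are allowed. The set of centered clouds of norm one is $\mathcal S$.

**Estimates.** We write $A\lesssim B$ if $A\le n^CB$ for an absolute constant $C$, and $A\approx B$ if also $B\lesssim A$. A map is *tame* if its Lipschitz constant is $\lesssim1$. All feature spaces have dimension $\lesssim 1$, so their $\ell^1$, $\ell^2$ and $\ell^\infty$ norms are interchangeable.

**Running time.** Our map is exactly invariant and is evaluated to a requested accuracy $\eta$. We write $\tilde O(m)=m\,(\log(n/\eta))^{O(1)}$. We count real arithmetic operations, comparisons, elementary functions, and operations on integers of $O(\log(n/\eta))$ bits. Tables of size $\tilde O(n)$ that do not depend on the cloud may be precomputed. Sparse vectors are stored as lists of their nonzero entries.

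**Harmonics.** Let $V_\ell$ be the space of real spherical harmonics of degree $\ell$, with the $L^2$ norm of the uniform probability measure. Its reproducing kernel is $Z_\ell(a,b)$. Its complexification has an orthonormal weight basis $\psi_0,\dots,\psi_{2\ell}$ with the following property. If $g\in SO(3)$ takes the north pole $e_3$ to the point with spherical coordinates $(\theta,\varphi)$, then, up to a unimodular factor,

$$
g\psi_0=\sum_{j=0}^{2\ell}\sqrt{\tbinom{2\ell}{j}p^j(1-p)^{2\ell-j}}\;e^{ij\varphi}\psi_j,\qquad p=\sin^2(\theta/2). \tag{1}
$$

## 2 Method

### 2.1 Setup and overview

We first work on $\mathcal S$ and ignore reflections. An *axis layer* compresses the cloud to a unit vector in the 13-dimensional space $V_6$. From this vector we read off a bounded number of axes. For each axis, three further layers are applied.

1. The *ball layer* replaces the cloud by separated, weighted points.
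2. The *ring layer* turns these into a sparse vector on which rotations about the axis act diagonally.
3. The *circle layer* removes these rotations.

Finally we compress the sparse vectors and max-pool over the axes.

### 2.2 Equivariant layers

**Reductions.** A *reduction* of an orthogonal representation $W$ of $SO(3)$ is a Lipschitz, equivariant, norm-preserving map $W\to V_6$. By Proposition A.1, one exists whenever $W$ has no nonzero fixed vector.

We fix reductions of $V_6\oplus V_6$ and of $V_1,\dots,V_{\ell_0}$, where $\ell_0$ is an absolute constant. These finitely many maps do not depend on $n$. Applying the first along a balanced binary tree gives a reduction
$$\operatorname{merge}:V_6^m\to V_6$$
with cost $O(m)$ and Lipschitz constant $m^{O(1)}$.

**Axis layer.** The Husimi function of $f\in V_\ell$ (see Berezin, 1975) is the function on the sphere given by
$$q_f(ge_3)=|\langle f,g\psi_0\rangle|^2 .$$
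Let $T_\ell(f)$ be its projection to $V_1\oplus\dots\oplus V_K$, where $K=\lceil C_0\sqrt\ell\rceil$ and $C_0$ is a large constant. Choose $\ell_0$ so that $K\le\ell^{2/3}$ for $\ell>\ell_0$.

For $\ell\le\ell_0$, let $D_\ell$ be the fixed reduction of $V_\ell$. For larger $\ell$, put $D_\ell(0)=0$ and

$$
D_\ell(f)=\operatorname{merge}\big(D_1(f_1),\dots,D_K(f_K)\big),\qquad (f_k)_k=\|f\|\frac{T_\ell(f)}{\|T_\ell(f)\|}.
$$

For $X\in\mathcal S$, let $m=\lceil\sqrt{2n}\rceil$ and

$$
T(X)=\Big(\sum_{x_i\ne0}|x_i|\,Z_k(x_i/|x_i|,\cdot)\Big)_{1\le k\le2m}.
$$

Normalize $T(X)$, apply $D_k$ to its $k$th component, and merge. The result is a unit vector $v(X)\in V_6$. Proposition B.1 shows that no denominator vanishes.

**Ball layer.** This is a variant of the ball-merging constructions of Goodman and Goodman (1945), Sandier (1998) and Jerrard (1999). For nonempty $C\subseteq[n]$, let $c_C$ be the centroid of its points. Let $B_r(C)$ be the closed ball with center $c_C$ and radius $r|C|^2$.

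Fix $r>0$. Start from singletons, and repeatedly unite two blocks whose balls meet. By Lemma B.2, the final partition $\mathcal P_r$ is independent of the order of the merges and coarsens as $r$ grows. It has a single block for $r\ge1$.

For $C\neq[n]$, let $w_C$ be the length of the interval of times $r$ at which $C$ is a block. Call $C$ a *cluster* if $w_C>0$. There are at most $2n$ clusters. Define their *addresses* by $a_{[n]}=0$ and

$$
a_C=a_A+\frac{c_C-c_A}{r}, \tag{2}
$$

where $r$ is the time at which $C$ ceases to be a block and $A$ is the block of $\mathcal P_r$ containing it. The output $\mu_X$ consists of the pairs $\big(w_C,(a_C,|C|)\big)$.

This output is an *atom list*: a set of at most $2n$ pairs $(w,b)$ with
$$0<w\le2,\qquad b\in\mathbb R^3\times\mathbb R,\qquad |b|\le2n^2,$$
whose locations $b$ are at least $1$ apart. To compare two lists, pad them with atoms of weight zero and set

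$$
\Delta(\mu,\mu')=\min_{\text{matchings}}\ \max\ |w(1,b)-w'(1,b')|.
$$

**Ring layer.** Write $b_j=(z_j,h_j,k_j)\in\mathbb C\times\mathbb R\times\mathbb R$, where $h_j$ is the coordinate along $e_3$. Define

$$
\sigma_j=\sum_l\min(1,w_l/w_j),\qquad \lambda_j=(|z_j|,h_j,k_j,\sigma_j).
$$

Let $\gamma=1/20$. Each $\nu\in\gamma\mathbb Z^4$ indexes a *ring*. Suppressing $\nu$ from the notation, put

$$
\tau_j=\Big(1-\frac{\|\lambda_j-\nu\|_\infty}{\gamma}\Big)_+,\qquad
\chi_j=\min\Big\{1,\Big(2-\frac{\|\lambda_j-\nu\|_\infty}{\gamma}\Big)_+\Big\},\qquad N=\sum_j\chi_j .
$$

The *members* of the ring are the atoms with $\chi_j>0$. If $\nu_1\le2\gamma$, call the ring *axial* and put $\Theta_j=0$. Otherwise spread out the angles $\theta_j=\arg z_j$ of the members by

$$
\Theta_j=\theta_j+\frac1{N+1}\sum_l\chi_l\operatorname{saw}(\theta_j-\theta_l). \tag{3}
$$

Here $\operatorname{saw}$ is $2\pi$-periodic, equals $\pi-t$ on $(0,2\pi)$, and vanishes at $0$. With
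$$y_j=(1,z_j,\bar z_j,h_j,k_j,\sigma_j,N,e^{i\Theta_j},e^{-i\Theta_j}),$$
the output $u(\mu)$ has the entries

$$
u_{\nu,m}=\min\{1,(4N+6-|m|)_+\}\sum_j w_j\tau_j\,e^{im\Theta_j}\,y_j\otimes y_j,\qquad m\in\mathbb Z. \tag{4}
$$

Only a fixed set of $n^{O(1)}$ indices can occur. Each atom belongs to $O(1)$ rings, so $O(n)$ entries are nonzero. Rotation by $\varphi$ about $e_3$ multiplies each scalar entry $u_j$ by $e^{ir_j\varphi}$, for a fixed integer $r_j$ with $|r_j|\le R=O(n)$.

**Circle layer.** We record relative phases, as in Cahill et al. (2020), along a sparse graph, as in Alexeev et al. (2014). Our graph depends on the input.

Copy the entries with $r_j=0$ to the output, and conjugate those with $r_j<0$. We may then assume $1\le r_j\le R$. Fix an order on the indices. Two elements $j<k$ of an index set $J$ are *linked in $J$* if

$$
\gcd\{r_l:l\in J,\ j<l<k\}\quad\text{divides neither }r_j\text{ nor }r_k .
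$$

We use $\gcd\emptyset=0$, so consecutive elements are linked. Let $\omega_{jk}$ be the measure of the set of $t>0$ for which $j,k$ are linked in $\{l:|u_l|>t\}$. The output $\Gamma(u)$ lists all $|u_j|$ and all

$$
\omega_{jk}\Big(\frac{u_j}{|u_j|}\Big)^{L/r_j}\Big(\frac{u_k}{|u_k|}\Big)^{-L/r_k},\qquad L=\operatorname{lcm}(r_j,r_k), \tag{5}
$$

interpreted as zero when $\omega_{jk}=0$. It has $O(n\log n)$ nonzero entries by Proposition B.5.

### 2.3 Architecture

**Axes.** The stabilizer of a unit vector $v_0\in V_6$ is a proper closed subgroup of $SO(3)$. It therefore has an orbit $\Omega_0\subset S^2$ of at most 60 points. Choose $\epsilon>0$ so that nearest-point projection to the orbit $SO(3)v_0$ is smooth within distance $2\epsilon$. Set
$$\beta(v)=\big(\epsilon-\operatorname{dist}(v,SO(3)v_0)\big)_+,$$
and set $\Omega(v)=g\Omega_0$ when $v$ projects to $gv_0$.

By compactness, we can fix finitely many such pairs $(\beta_\alpha,\Omega_\alpha)$ with $\max_\alpha\beta_\alpha\ge c_0>0$ on the unit sphere of $V_6$. They do not depend on $n$.

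**Pooling.** We use a random hashing matrix $M_1$ and two stacks $M_2,M_3$ of randomized Hadamard transforms, specified in Lemma B.6. For $a\in S^2$, choose $g\in SO(3)$ with $ga=e_3$ and put

$$
G(X,a)=M_1\Gamma\big(u(\mu_{gX})\big).
$$

Complex entries are treated as pairs of real entries. With $v=v(X)$ and coordinatewise maxima, define on $\mathcal S$

$$
F_0(X)=\Big(\beta_\alpha(v),\ \ \beta_\alpha(v)\max_{a\in\Omega_\alpha(v)}M_2G(X,a)\Big)_\alpha .
$$

A component is zero when its weight $\beta_\alpha(v)$ is zero. For an arbitrary cloud with centered version $\bar X$, put

$$
F_+(X)=\|\bar X\|\big(1,F_0(\bar X/\|\bar X\|)\big),\qquad F(X)=\max\{M_3F_+(X),M_3F_+(-X)\},
$$

with $F_+(X)=0$ if $\bar X=0$. The network is $F$ followed by an MLP.

## 3 Theoretical properties

**Theorem 3.1.** There is an absolute constant $C$ such that, for every $n\ge2$, the following hold with probability at least $1-1/n$ over $M_1,M_2,M_3$.

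1. For all $X,Y\in\mathbb R^{3\times n}$,
$$n^{-C}d(X,Y)\le\|F(X)-F(Y)\|\le n^Cd(X,Y).$$
2. The map $F$ has $O(n\log^Cn)$ coordinates.
3. For every $X$ and every $\eta\in(0,1/2)$, one can compute $F(X)$ with error at most $\eta\|X\|$ in $O(n\log^C(n/\eta))$ operations.

The same statements hold for $F_+$ and $d_+$.

A single choice of the matrices serves all clouds and all accuracies. By invariance of domain, a continuous complete invariant needs at least $3n-6$ coordinates. The dependence on $n$ in parts 2 and 3 is therefore optimal up to logarithmic factors.

Polynomial distortion also controls precision. For clouds of norm at most one, $O(\log(n/\eta))$ bits of each feature determine the shape to within $\eta$.

**Corollary 3.2.** Every continuous function invariant to isometries and permutations is a uniform limit, on any compact set, of MLPs applied to $F$. If the function is $1$-Lipschitz for $d$, it equals $\tilde f\circ F$ for an $n^C$-Lipschitz function $\tilde f$.

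Finkelshtein et al. also treat tasks with one invariant scalar output per point. Consider continuous maps $\Phi:\mathbb R^{3\times n}\to(\mathbb R^c)^n$ that are isometry invariant and permutation equivariant. Call $\Phi$ *pointwise universal* if every such map with $c=1$ can be approximated, on compact sets, by applying one shared MLP to each $\Phi_i$. For these features the optimal cost is quadratic, up to logarithmic factors.

**Corollary 3.3.** There is a pointwise universal map that can be evaluated in $\tilde O(n^2)$ operations. For even $n\ge6$, every pointwise universal map has $c\ge n/2-2$, and hence $\Omega(n^2)$ outputs.

## 4 Conclusion and future work

In three dimensions, the symmetries of a point cloud can be removed stably at a cost close to that of reading the input. This is an asymptotic result, and we have not implemented the construction. The exponents are not optimized, and the fixed reductions come from an existence proof. The size of the final MLP depends on the target function and is not bounded here.

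Three questions seem natural. Is there a reduction $V_6\oplus V_6\to V_6$ given by a polynomial of small degree? How small can the distortion be in near-linear time? Does Theorem 3.1 hold in every fixed dimension?

## A Equivariance proofs

**Proposition A.1.** Let $W$ be a finite-dimensional orthogonal representation of $SO(3)$ with no nonzero fixed vector. There is an equivariant polynomial $p:W\to V_6$ with no zero on the unit sphere. Consequently
$$w\mapsto\|w\|\,\frac{p(w/\|w\|)}{\|p(w/\|w\|)\|},\qquad 0\mapsto 0,$$
is a reduction.

*Proof.* Following the idea of Conner and Montgomery, we use an equivariant self-map of degree zero. Let $S$ be the unit sphere of $V_6$. A superscript $H$ denotes the $H$-fixed set.

Up to conjugacy, the proper closed subgroups of $SO(3)$ are $C_k$, $SO(2)$, the dihedral groups $\mathrm D_k$ for $2\le k\le\infty$, and the polyhedral groups $\mathrm T,\mathrm O,\mathrm I$. Here $\mathrm D_\infty=O(2)$. Call the dihedral and polyhedral groups *large*. The character formula gives:

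| $H$ | $SO(2),\ \mathrm D_\infty,\ \mathrm O,\ \mathrm I$ | $\mathrm T,\ \mathrm D_4,\ \mathrm D_5$ | $\mathrm D_3$ |
|---|---|---|---|
| $\dim V_6^H$ | 1 | 2 | 3 |

In particular, $S^H$ is nonempty for every proper closed $H$. Unit spheres of representations are finite equivariant CW complexes (Illman, 1983).

*Step 1: an auxiliary complex.* Define an equivariant CW complex $Z$ with cells of dimensions zero and one. Its vertices are the lines through the origin, and the cubes and regular icosahedra inscribed in $S^2$. Join each solid to its rotation axes of order at least three. Also join a cube to an icosahedron when the fourfold axes of the cube are twofold axes of the icosahedron.

The vertex stabilizers are $\mathrm D_\infty,\mathrm O,\mathrm I$. The edge stabilizers are $\mathrm D_3,\mathrm D_4,\mathrm D_5,\mathrm T$, whose fixed sets in $S$ are connected. Hence there is an equivariant map $Z\to S$.

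For large $H$, the fixed set $Z^H$ is a finite graph, because $H$ has finite index in its normalizer. We check that it is a tree.

- For $\mathrm O$ and $\mathrm I$, it is a single vertex.
- For $\mathrm T$, there is no fixed line and exactly one fixed cube. Every fixed icosahedron is joined to this cube.
- For $\mathrm D_k$ with $k\ge3$, the main axis is the only fixed line, and every fixed solid is joined to it. No edge between solids is fixed, since $\mathrm T$ contains no such $\mathrm D_k$.
- For $\mathrm D_2$, the fixed lines are three perpendicular axes, all joined to the cube aligned with them. Every other fixed cube has exactly one of them as a fourfold axis, and is a leaf attached there. Every fixed icosahedron is a leaf attached to the aligned cube. There are no further edges between solids, since $\mathrm T$ contains only one $\mathrm D_2$.

*Step 2: a self-map that is null-homotopic on every fixed set.* Let $S'\subset S$ be the subcomplex of points with large stabilizer. Since the trees $Z^H$ are contractible, we can construct an equivariant map $S'\to Z$ cell by cell. Compose it with $Z\to S$.

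The composite extends over each remaining cell $SO(3)/H\times D^m$, because $m\le\dim S^H$ and $S^H$ is a sphere. Call the extension $\phi:S\to S$.

For large $H$, the restriction $\phi^H$ factors through a tree and is null-homotopic. In particular, $\phi$ is constant on the two-point set $S^{\mathrm D_\infty}=S^{SO(2)}$.

Now let $H=C_k\subset SO(2)$, allowing $k=1$. Then $S^H$ is either this two-point set or a sphere of positive even dimension. For each prime $q>6$, the group $C_q\subset SO(2)$ acts on $S^H$, freely away from those two points. Lefschetz numbers therefore satisfy
$$L(\phi^H)\equiv L(\phi^{SO(2)})=1\pmod q.$$
Indeed, the relative cellular chain groups are free $\mathbb Z[C_q]$-modules, and equivariant endomorphisms of such modules have trace divisible by $q$. Thus $L(\phi^H)=1$. In positive even dimension this means $\deg\phi^H=0$, so $\phi^H$ is null-homotopic.

*Step 3: extension.* We construct an equivariant map $f$ from the unit sphere of $W$ to $S$, one cell at a time. Zero-cells can be mapped because every $S^H$ is nonempty. Before attaching any other cell, replace the map constructed so far by $\phi\circ f$. Its restriction to the boundary of the new disk is then null-homotopic in $S^H$, so it extends.

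Finally, approximate $f$ uniformly within $1/2$ by a polynomial, and average over $SO(3)$. The resulting equivariant polynomial has norm at least $1/2$ on the sphere. ∎

**Proposition A.2.** The map $F_+$ is invariant to permutations and proper rigid motions. The map $F$ is also invariant to reflections.

*Proof.* The maps $T$, $T_\ell$ and the reductions are equivariant, and $T$ is permutation invariant. The same therefore holds for $v$. The ball layer uses only centroids, distances and cardinalities, so it ignores the order of the points and commutes with rotations.

Rotation by $\varphi$ about $e_3$ preserves all $\lambda_j$. In a non-axial ring it adds $\varphi$ to each $\Theta_j$. This gives the diagonal action claimed after (4), under which (5) is invariant. Hence $G(X,a)$ does not depend on the choice of $g$, and $G(gX,ga)=G(X,a)$ for every rotation $g$.

Since $\beta_\alpha$ is invariant and $\Omega_\alpha$ is equivariant, $F_0$ is invariant. Centering removes translations, and a reflection exchanges $F_+(X)$ with $F_+(-X)$. ∎

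## B Expressive power proofs

In each proof, $P$ denotes a sufficiently large fixed power of $n$, chosen last. Estimates of the form $\lesssim\delta/w$ do not depend on $P$. They can thus be made smaller than any prescribed inverse polynomial by requiring $w\ge P\delta$.

### The axis layer

**Proposition B.1.** The map $v$ is well defined and tame on $\mathcal S$.

*Proof.* The map $T$ is tame. Let $x_1$ be a longest point of $X$, so $|x_1|\ge n^{-1/2}$, and put
$$p=\Big(\sum_{k=0}^mZ_k(x_1/|x_1|,\cdot)\Big)^2 .$$
This nonnegative polynomial has mean $(m+1)^2$, and its maximum $(m+1)^4$ is attained at $x_1/|x_1|$. Therefore
$$\langle T(X),p\rangle\ge|x_1|\big((m+1)^4-n(m+1)^2\big)\ge1 .$$
Hence $\|T(X)\|\ge(m+1)^{-4}$, and the normalization of $T$ is tame.

Next we show that $\|T_\ell(f)\|\ge\ell^{-O(1)}$ for unit $f\in V_\ell$. Put $A(g)=\langle f,g\psi_0\rangle$. We need three facts about $q_f=|A|^2$.

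*The maximum of $q_f$ is at least $1/(2\ell+1)$.* By Schur orthogonality, this number is its mean.

*The function $q_f$ has a zero.* Otherwise $A$ would map $SO(3)$ to $\mathbb C\setminus\{0\}$, with winding number $\pm\ell$ along $SO(2)$. This is impossible because $\pi_1(SO(3))$ is finite.

*The Lipschitz constant of $q_f$ is $O(\sqrt\ell\max q_f)$.* Every unit-speed geodesic has the form $\theta\mapsto gR_\theta e_3$, where $R_\theta$ is rotation about $e_2$. By (1), the derivative of $A(gR_\theta)$ at zero has modulus $\sqrt{\ell/2}\,|\langle f,g\psi_1\rangle|$. Schur orthogonality and (1) give

$$
\begin{aligned}
|\langle f,g\psi_1\rangle|&=(2\ell+1)\Big|\int A(g')\langle g'\psi_0,g\psi_1\rangle\,dg'\Big|\\
&\le(2\ell+1)\max|A|\int_0^1\sqrt{2\ell p(1-p)^{2\ell-1}}\,dp=O(\max|A|).
\end{aligned}
$$

This proves the third fact.

Jackson's theorem on the sphere (Newman and Shapiro, 1964) provides a nonnegative zonal kernel of degree at most $K$ and integral one. Convolution with it changes any function $q$ by $O(\operatorname{Lip}(q)/K)$ uniformly. For large $C_0$, the convolution of $q_f$ therefore has oscillation at least $\frac12\max q_f$. Its nonconstant part has supremum norm at least $1/(8\ell+4)$, and $L^2$ norm at least $1/((8\ell+4)(K+1))$. The convolution multiplies each harmonic component by a number of modulus at most one, so the same lower bound holds for $\|T_\ell(f)\|$.

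The map $T_\ell$ is quadratic and bounded by one on the unit sphere. One step of the recursion thus multiplies the Lipschitz constant by $\ell^{O(1)}$, while lowering the degree to at most $\ell^{2/3}$. The exponents form a geometric series, so $\operatorname{Lip}(D_\ell)\le(2\ell)^{O(1)}$. ∎

### The ball layer

**Lemma B.2.** The partition $\mathcal P_r$ is well defined and coarsens as $r$ increases. If $C,D$ are clusters or $[n]$, then

$$
|a_C-a_D|\le|D|^2-|C|^2\ \text{ if }C\subseteq D,\qquad
|a_C-a_D|\ge|C|^2+|D|^2\ \text{ if }C\cap D=\emptyset. \tag{6}
$$

Moreover, for $X\in\mathcal S$,

$$
x_i=\sum_{C\ni i}w_Ca_C. \tag{7}
$$

*Proof.* Suppose that $A$ is built from singletons by merges that each satisfy $|c_C-c_D|\le r(|C|+|D|)^2$. This includes all merges allowed at time $r$. We claim that

$$
|c_S-c_A|\le r(|A|^2-|S|^2),\quad\text{that is,}\quad B_r(S)\subseteq B_r(A),\qquad\emptyset\ne S\subseteq A. \tag{8}
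$$

If $i\in C$ and $j\in D$ are first joined by the merge of $C$ and $D$, put $\xi_{ij}=(c_C-c_D)/(|C|+|D|)$. Then $\xi_{ji}=-\xi_{ij}$ and $|\xi_{ij}|\le r|A|$. Telescoping gives
$$x_i-c_A=\sum_{j\in A\setminus\{i\}}\xi_{ij}.$$
When we average over $i\in S$, the terms with $j\in S$ cancel. Thus $|c_S-c_A|\le r|A|(|A|-|S|)$, which implies (8).

Call a set *$r$-buildable* if it can be formed from singletons by merges allowed at time $r$. Consider any partition whose blocks satisfy (8) and have disjoint balls. Every $r$-buildable set lies in one of its blocks. This follows by induction, since subsets of different blocks have disjoint balls.

The blocks of any final partition are therefore exactly the maximal $r$-buildable sets. This proves uniqueness. Buildability persists as $r$ increases, which proves coarsening.

By (2) and (8), the first inequality in (6) holds for a cluster and its parent. Two children of the same parent have disjoint balls until they are absorbed, so the second inequality holds for them. The triangle inequality along the tree gives (6) in general.

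Finally, let $C_0\subset\dots\subset C_p=[n]$ be the successive blocks containing $i$, with birth times $0=t_0<\dots<t_p$. Letting $r\to0$ in (8) gives $c_{C_0}=x_i$. Since $X$ is centered,
$$x_i=\sum_{j=1}^pt_j(a_{C_{j-1}}-a_{C_j})=\sum_{j=0}^{p-1}(t_{j+1}-t_j)a_{C_j},$$
which is (7). ∎

Distinct clusters of equal size are disjoint. Hence (6) shows that $\mu_X$ is an atom list.

**Proposition B.3.** For $X,Y\in\mathcal S$, we have $\Delta(\mu_X,\mu_Y)\approx d_0(X,Y)$.

*Proof. Upper bound.* Suppose $|x_i-y_i|\le\delta$ for all $i$. A set that is $r$-buildable for one cloud is $(r+\delta)$-buildable for the other. Writing $\preceq$ for refinement, we obtain

$$
\mathcal P_{r-\delta}(X)\preceq\mathcal P_r(Y)\preceq\mathcal P_{r+\delta}(X),\qquad r>\delta. \tag{9}
$$

The partition of $X$ changes at most $n-1$ times. The two partitions thus agree outside a set of *bad* times of measure at most $2n\delta$. In particular, $|w_C(X)-w_C(Y)|\le2n\delta$ for every $C$.

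Suppose $w=w_C(X)>8n\delta$. There is a time $r\ge w/2$ at which $C$ is a block for both clouds. Let $c(t)$ be the centroid of the block containing $C$ at time $t\ge r$. Summing (2) gives
$$a_C=\int_r^\infty\frac{c_C-c(t)}{t^2}\,dt .$$
At good times, the integrands for $X$ and $Y$ differ by at most $2\delta/t^2$. At bad times, each has norm at most $n^2/r$ by (8). Therefore $|a_C(X)-a_C(Y)|\lesssim\delta/w$.

Match these clusters to themselves. All remaining atoms have weight at most $10n\delta$, so $\Delta\lesssim\delta$.

*Lower bound.* Fix a matching of cost $\delta$. Call a cluster $C$ of $X$ *heavy* if $w_C\ge P\delta$. It is matched to a cluster $C'$ of $Y$ whose location is within $1/4$ of its own. In particular, $|C'|=|C|$.

The two alternatives in (6) are separated by a gap of at least $2$. The correspondence $C\mapsto C'$ on heavy clusters therefore preserves inclusion and disjointness, as well as size. It is consequently induced by a permutation $\pi$ of $[n]$. To construct $\pi$, take each heavy cluster and $[n]$ itself, and match the elements that lie in no smaller heavy cluster.

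Compare (7) for $x_i$ and $y_{\pi(i)}$. Corresponding heavy terms differ by at most $\delta$, and all other terms have weight at most $(P+1)\delta$. Hence $|x_i-y_{\pi(i)}|\lesssim\delta$. ∎

### The ring layer

**Proposition B.4.** For atom lists $\mu,\mu'$, we have $\|u(\mu)-u(\mu')\|\approx\Delta(\mu,\mu')$.

*Proof.* The vectors $\lambda_j$ of two members of a ring differ by less than $1/5$ in each coordinate. We use three consequences of the definitions.

**(a)** *The weights of two members differ by a factor less than two.* If $w_l\ge2w_j$, then each term of $\sigma_j$ is at least the corresponding term of $\sigma_l$. The term of atom $j$ is larger by at least $1/2$, so $j$ and $l$ share no ring.

**(b)** *An axial ring has at most one member. In any other ring, members have $|z_j|\ge\gamma$ and angles at least $1/(4n^2)$ apart.* Indeed, $|b_j-b_l|\ge1$ forces $|z_j-z_l|\ge0.9$, while the moduli differ by less than $1/5$ and are at most $2n^2$.

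**(c)** *The angles $\Theta_j$ of atoms with $\tau_j>0$ are at least $2\pi/(N+1)$ apart on the circle.* These atoms have $\chi_j=1$. Formula (3) evaluates an increasing circle map of degree one. It has a jump of length $2\pi\chi_j/(N+1)$ at $\theta_j$, with midpoint $\Theta_j$.

*Upper bound.* Fix a matching of cost $\delta$ and a ring. If every atom with $\tau_j>0$ in either list has weight at most $P\delta$, both outputs of this ring are $\lesssim\delta$.

Otherwise, one such atom has weight $w>P\delta$. For every atom of weight at least $w/4$, passing to its partner changes $b$ and $\sigma$ by $\lesssim\delta/w$. The partner of our atom is therefore also a member of the ring. By (a), all members in both lists have weights in $[w/4,4w]$.

It follows that $\tau_j$, $\chi_j$ and $N$ change by $\lesssim\delta/w$. The same holds for $\Theta_j$ when $j$ is a member in both lists. To see this, consider a term of (3). If $l\neq j$ is also a member in both lists, then by (b) the argument of $\operatorname{saw}$ stays away from its jump. If $l$ is a member in only one list, then $\chi_l\lesssim\delta/w$. Thus every entry of (4) changes by $\lesssim\delta$.

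*Lower bound.* Let $\delta=\|u(\mu)-u(\mu')\|$. Take an atom $j$ of $\mu$ with $w_j\ge P\delta$, and a ring in which $\tau_j\ge1/2$. At $m=0$, the output includes both $\sum_lw_l\tau_l$ and $N\sum_lw_l\tau_l$. Hence $|N-N'|\lesssim\delta/w_j$, and so $|N-N'|\le1/4$. The cutoff in (4) therefore equals one in both lists for $|m|\le4N+4$.

We isolate atom $j$ with an interpolating polynomial, as in super-resolution (Candès and Fernandez-Granda, 2014). Let $\kappa$ be the Fejér kernel of degree $\lceil2N+1\rceil$, normalized by $\kappa(0)=1$. It satisfies
$$0\le\kappa(t)\le\min\Big\{1,\frac{\pi^2}{4(N+1)^2t^2}\Big\},\qquad |t|\le\pi.$$
Consider the symmetric matrix $(\kappa(\Theta_l-\Theta_k))$ on the atoms of $\mu$ with positive $\tau$. By (c), its off-diagonal row sums are less than $1/2$. Some combination of the functions $\kappa(\cdot-\Theta_l)$, with coefficients of $\ell^1$ norm at most two, therefore equals one at $\Theta_j$ and zero at the other nodes. Its square $p$ has degree at most $4N+4$ and satisfies $0\le p\le4$.

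Put $W=w_j\tau_j$ and $W_l'=w_l'\tau_l'p(\Theta_l')\ge0$. Combining the entries (4) with the Fourier coefficients of $p$ gives
$$\Big\|\sum_lW_l'\,y_l'\otimes y_l'-W\,y_j\otimes y_j\Big\|\lesssim\delta .$$
The coordinates of $y$ include $1$ and are closed under conjugation. Consequently

$$
\Big|\sum_lW_l'-W\Big|\lesssim\delta,\qquad
\Big|\sum_lW_l'(y_l'-y_j)\Big|\lesssim\delta,\qquad
\sum_lW_l'|y_l'-y_j|^2\lesssim\delta .
$$

At most one atom $l$ of $\mu'$ has $|b_l'-b_j|<1/2$. By the third estimate, all other atoms have total $W'$-weight $\lesssim\delta$. The first two estimates now show that this atom exists and satisfies
$$|W_l'-W|\lesssim\delta,\qquad |y_l'-y_j|\lesssim\delta/w_j .$$
Thus $\tau_l'p(\Theta_l')$ differs from $\tau_j\ge1/2$ by $\lesssim\delta/w_j$, and $|w_l'-w_j|\lesssim\delta$.

The same argument applies with the lists exchanged. Match two atoms when their locations are less than $1/2$ apart and at least one has weight $\ge P\delta$. Separation makes this a partial matching, and its cost is $\lesssim\delta$. ∎

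### The circle layer

**Proposition B.5.** Let $u,u'$ have at most $s=O(n)$ nonzero entries. Then $\Gamma(u)$ has $O(n\log n)$ nonzero entries, and
$$\|\Gamma(u)-\Gamma(u')\|\approx\min_\varphi\big\|u'-(e^{2\pi ir_j\varphi}u_j)_j\big\| .$$

*Proof.* Deleting elements between a linked pair leaves it linked. Hence
$$\omega_{jk}=\big(\min(|u_j|,|u_k|)-t_{jk}\big)_+ .$$
Here $t_{jk}$ is the maximum of $\min_{l\in I}|u_l|$ over the sets $I$ of indices between $j$ and $k$ whose gcd divides $r_j$ or $r_k$. It is zero if there is no such set. So $\omega_{jk}$ is $2$-Lipschitz in the moduli, for the maximum norm. Since also $\omega_{jk}\le\min(|u_j|,|u_k|)$, the entries (5) are tame. Invariance gives the upper bound.

To count entries, insert the indices in order of decreasing modulus. If $\omega_{jk}>0$, the pair is linked when the later of its two indices is inserted. As we move away from a newly inserted index, each of its partners strictly changes the running gcd. It therefore has at most $1+\log_2R$ partners on each side.

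For the lower bound, let $\delta=\|\Gamma(u)-\Gamma(u')\|_\infty$. Corresponding moduli differ by at most $\delta$. Entries with $|u_j|<P\delta$ contribute $\lesssim\delta$ for every $\varphi$, so we may assume that a largest entry $u_*$ is nonzero and has modulus at least $P\delta$.

When $|u_j|>\delta$, let $E_j\subset\mathbb R$ be the set of $\varphi$ for which $e^{2\pi ir_j\varphi}u_j$ has the same phase as $u_j'$. It is a coset of $r_j^{-1}\mathbb Z$. Comparing (5) for $u$ and $u'$ gives

$$
\operatorname{dist}(E_j,E_k)\le\delta/\omega_{jk}. \tag{10}
$$

*One threshold.* Fix $t>0$ with $P\delta\le t\le|u_*|$. The interval $[t/2,t]$ contains an open interval of length $t/(2s+2)$ that contains none of the moduli $|u_j|$. Let $J$ be the corresponding superlevel set. By (10), all pairs linked in $J$ have
$$\operatorname{dist}(E_j,E_k)\le\epsilon_t:=(2s+2)\delta/t .$$
Choose $P$ so that $(2s+1)\epsilon_t<R^{-3}$.

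Keep $E_*$ fixed and move outward through $J$, translating each coset so that it meets the preceding one. The translates $\tilde E_j$ have moved by at most $s\epsilon_t$. Linked pairs are then at distance less than $R^{-3}$.

We show by induction that the translates in every interval of $J$ have a common point. This holds for intervals of one or two elements. Consider a longer interval with endpoints $j,k$. The intersection over its interior is a coset $E$ of $g^{-1}\mathbb Z$, where $g\le R$ is the interior gcd. By induction, $E$ meets both $\tilde E_j$ and $\tilde E_k$.

If $g$ divides $r_j$, then $E\subseteq\tilde E_j$ and we are done. The same applies to $k$. Otherwise $j$ and $k$ are linked. As both cosets meet $E$, their distance is a multiple of $1/(r_jr_kg)$, so it is zero. The three cosets now meet pairwise. By the Chinese remainder theorem for arbitrary moduli, they have a common point.

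We have thus found $\varphi_t\in E_*$ with

$$
\operatorname{dist}(\varphi_t,E_j)\le s\epsilon_t\qquad\text{whenever }|u_j|\ge t. \tag{11}
$$

*All thresholds.* Let $t_0$ be the least nonzero modulus that is at least $P\delta$, and put $\varphi=\varphi_{t_0}$. Take $j$ with $t=|u_j|\ge t_0$. The difference $\varphi-\varphi_t$ lies in $r_*^{-1}\mathbb Z$. By (11), its distance from $r_j^{-1}\mathbb Z$ is less than $R^{-2}$, so it lies in $r_j^{-1}\mathbb Z$.

Therefore $\operatorname{dist}(\varphi,E_j)\le s\epsilon_t\lesssim\delta/|u_j|$. This gives $|u_j'-e^{2\pi ir_j\varphi}u_j|\lesssim\delta$, with the same $\varphi$ for all $j$. ∎

### The full architecture

**Lemma B.6.** There are random matrices $M_1,M_2,M_3$ with $n(\log n)^{O(1)}$ rows that can be applied to their inputs in $\tilde O(n)$ operations. With probability at least $1-1/n$, they have norm $\lesssim1$ and satisfy the following.

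1. $\|M_1x\|\gtrsim\|x\|$ whenever $x$ is a difference of two outputs of the circle layer.
2. For $M\in\{M_2,M_3\}$ and all nonempty sets $A,B$ of at most 60 vectors,
$$\Big\|\max_{x\in A}Mx-\max_{y\in B}My\Big\|\gtrsim\min_{x\in A,\,y\in B}\|x-y\|.$$

*Proof.* The vectors in part 1 are $s$-sparse, with $s=O(n\log n)$. Take $q=O(\log n)$ independent hash functions, each $s$-wise independent, into $O(s)$ and at least $256s$ buckets. Let $M_1$ add each entry to its bucket under each function.

For a fixed set of $k\le s$ indices, the probability that more than $qk/4$ placements hit an occupied bucket is at most
$$2^{qk}\,256^{-qk/4}=2^{-qk}.$$
By a union bound, all such sets have at least $3qk/4$ neighbors, except with probability $1/(10n)$. This expansion implies $\|M_1x\|_1\ge\frac q2\|x\|_1$ for $s$-sparse $x$ (Berinde et al., 2008). For the hash functions, use truncated values of random polynomials of degree less than $s$ over a binary field of size $n^{O(1)}$. Fast multipoint evaluation then gives the time bound.

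For part 2, pad the input dimension to a power of two. Let $M$ be a stack of matrices $HD_j$, where $H$ is the Hadamard matrix with entries $\pm1$ and the $D_j$ are independent standard Gaussian diagonal matrices.

We use the main theorem of Cherapanamjeri and Nelson (2022). Fix a $1$-Lipschitz function $f$ and a constant $\epsilon>0$. Then $(\log n)^{O(1)}$ blocks suffice for the following to hold with probability at least $1-1/(10n)$: for every unit vector $x$, the average of $f$ over the entries of $Mx$ is within $\epsilon$ of its standard Gaussian expectation.

Take $f(t)=(2c-|t|)_+$ and $\epsilon=c^2$, with $c=10^{-5}$. The Gaussian expectation is at most $2c^2$. So, for every $x$, at most a fraction $3c$ of the entries of $Mx$ have modulus less than $c\|x\|$. Since $60^2\cdot3c<1$, some row separates every pair $x\in A$, $y\in B$ by at least $c\|x-y\|$. In particular it separates the pair attaining the two maxima in that row.

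The norm bounds follow from Gaussian tail estimates. ∎

*Proof of Theorem 3.1, parts 1 and 2.* The dimension bound follows from Lemma B.6.

By Propositions B.3–B.5 and Lemma B.6, the map $G$ is tame and has norm $\lesssim1$. For tameness in the axis, note that the rotations for $a$ and $b$ can be chosen within $O(|a-b|)$ of each other. The same results give

$$
\|G(X,a)-G(Y,b)\|\gtrsim d_+(X,Y)\qquad\text{for all }a,b\in S^2. \tag{12}
$$

On the support of $\beta_\alpha$, the set $\Omega_\alpha(v)$ is Lipschitz in $v$ for the Hausdorff distance. By Proposition B.1, each pooled vector is therefore tame where its weight is positive. Multiplication by the weight gives a tame function on all of $\mathcal S$. Thus $F_0$ is tame.

Let $X,Y\in\mathcal S$ and $\delta=\|F_0(X)-F_0(Y)\|$. If $\delta\ge c_0/2$, then $d_+(X,Y)\le2\lesssim\delta$. Otherwise, some $\beta_\alpha$ is at least $c_0/2$ for both clouds, so the two pooled vectors differ by $\lesssim\delta$. Lemma B.6 and (12) give $d_+(X,Y)\lesssim\delta$.

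The homogeneous extension $F_+$ is tame, and invariance gives its upper bound in terms of $d_+$. For the lower bound, let $X,Y$ be centered and nonzero, with normalizations $\hat X,\hat Y$. Put $\delta=\|F_+(X)-F_+(Y)\|$. Then
$$\big|\|X\|-\|Y\|\big|\le\delta,\qquad \|X\|\,\|F_0(\hat X)-F_0(\hat Y)\|\lesssim\delta .$$
Hence $d_+(X,Y)\le\|X\|d_+(\hat X,\hat Y)+\delta\lesssim\delta$. If one cloud is zero, the first coordinate suffices.

Finally, $d(X,Y)=\min\{d_+(X,Y),d_+(X,-Y)\}$. Applying Lemma B.6 to $M_3$ gives the claim for $F$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1, the function factors continuously through $F$. On the image of a compact set, the factor can be approximated by an MLP. In the Lipschitz case the factor is $n^C$-Lipschitz, and McShane's theorem extends it to the whole feature space. ∎

*Proof of Corollary 3.3.* Append $n$ copies of $x_i$ to $X$, and let $\Phi_i(X)$ be the value of $F$ on this cloud of $2n$ points. The location $x_i$ is the only one with multiplicity greater than $n$. So $\Phi_i(X)$ determines the marked cloud up to symmetry. On compact sets, every target factors continuously through these features, which proves pointwise universality.

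For the lower bound, let $n=2m$ and let $\rho$ be the half-turn about $e_3$. Choose generic $p_1,\dots,p_m$. For $t\in\mathbb R^m$ with $t_1=t_2=0$, let $X(t)$ have the points
$$x_j=p_j+t_je_3,\qquad x_{j'}=\rho p_j-t_je_3 .$$
The only nontrivial permutation preserving the distances of $X(0)$ is the swap of all pairs $j,j'$. For small $t$, no other permutation can preserve the distances of $X(t)$. An isometry realizing the swap agrees with $\rho$ on four affinely independent points, so it equals $\rho$, which forces $t=0$. Thus $X(t)$ has no symmetry for small $t\ne0$.

Applying $\rho$ and the swap takes $X(t)$ to $X(-t)$. The map $t\mapsto\Phi_1(X(t))-\Phi_{1'}(X(t))$ is therefore odd. If $c<m-2$, it vanishes at some small $t\ne0$ by the Borsuk–Ulam theorem. But the distance, modulo symmetries, from a marked cloud to $(X(t),1)$ is a continuous target that distinguishes these two points. So $\Phi$ is not pointwise universal. ∎

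## C Running time proofs

We prove part 3 of Theorem 3.1. Every stage is tame. It therefore suffices to evaluate each stage to accuracy $\eta/n^{O(1)}$, with an output that is a valid input to the next stage. We rename this accuracy $\eta$.

### The axis layer

The nonuniform fast spherical Fourier transform (Keiner and Potts, 2008) computes all harmonic coefficients of degree at most $K$ of $N$ weighted points. It attains error $\eta$ times the total absolute weight in $\tilde O(N+K^2)$ operations. This evaluates $T(X)$.

Next let $f\in V_\ell$ be a unit vector. Consider the linear map sending an operator $A$ to the function $ge_3\mapsto\langle Ag\psi_0,g\psi_0\rangle$. By (1), its product with its adjoint is convolution with $((1+a\cdot b)/2)^{2\ell}$. The Funk–Hecke formula gives the eigenvalue on $V_k$ as
$$\frac1{2\ell+1}\prod_{j=1}^k\frac{2\ell+1-j}{2\ell+1+j}\le e^{-k^2/(2\ell+1)} .$$
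Taking $A=ff^*$, we see that the degree $k$ component of $q_f$ has norm at most $e^{-k^2/(4\ell+2)}$. Degrees above $L=O(\sqrt{\ell\log(n/\eta)})$ are thus negligible.

We may therefore compute $T_\ell(f)$ with a positive product quadrature that is exact to degree $L+K$. It has $O(L)$ latitudes and $O(L)$ equally spaced longitudes. On each latitude, Hoeffding's inequality shows that the terms of (1) with $|j-2\ell p|>L$ are negligible. One FFT of length $O(L)$ then gives all the required values of $q_f$ on that latitude. A spherical Fourier transform finishes the computation, at total cost $\tilde O(\ell)$.

The recursive calls made by $D_\ell$ have total degree $\sum_{k\le K}k=O(\ell)$. The initial calls have total degree $O(n)$, and the recursion has depth $O(\log\log n)$. The total cost is $\tilde O(n)$.

The weights $\beta_\alpha$ and the axes $\Omega_\alpha$ are fixed semialgebraic functions of $v$. By quantifier elimination and bisection, they can be evaluated with $O(\log(1/\eta))$ sign tests of fixed polynomials.

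### The ball layer

Round the cloud to a grid of mesh $\eta$, obtaining $Y$, and group equal points into blocks. Start at time $r_0=\eta/(4n^2)$, when the balls are disjoint. The *gap* between two balls is the distance between their centers minus their radii. We increase $r$ and allow a merge when the gap is at most $r_0$.

Each block has a *leader*, one of its points. A merged block inherits the leader of the larger part, with ties broken arbitrarily. If the parts have sizes $k\ge m$, their centers are at distance at most
$$r(k^2+m^2+1)\le r(k+m)^2,$$
so (8) still holds. The center of the larger part moves by at most $r(km+m/2)$. This is at most half the increase $r(2km+m^2)$ of its radius. We obtain three properties.

- Balls grow by inclusion, so gaps never increase.
- While a block keeps its leader, an increase of $t$ in its radius reduces its gap to a fixed ball by between $t/2$ and $3t/2$.
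- The leader is within half a radius of the center.

We detect merges with certificates, as in kinetic data structures (Basch et al., 1999). A *certificate* is a pair of indices, and refers to the two blocks currently containing them. It is discarded when these blocks coincide.

To *evaluate* a certificate, compute the gap $g$. If $g\le r_0$, merge the blocks. Otherwise set an alarm on each block, to ring when its radius has grown by $g/4$. Evaluate the certificate again when either alarm rings or either block loses its leader.

Until then the gap stays positive. When an alarm rings, the gap is at most $7g/8$. Each loss of a leader at least doubles the size of the block. Every certificate is therefore evaluated $O(\log(n/\eta))$ times.

Certificates are created by *registration*. A block has *class* $j$ if its radius lies in $[2^j,2^{j+1})$. Whenever no evaluation is pending, choose a leader $p$ that has not registered in its current class $j$. Create and evaluate the certificates $(p,i)$ for all $i$ with $|y_i-y_p|\le7\cdot2^j$. When no evaluation or registration remains, advance $r$ to the next alarm or change of class. Heaps support each of these operations at logarithmic cost.

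*Correctness.* Suppose two balls meet, and the larger has class $j$. Every point of the smaller block is then within $7\cdot2^j$ of the leader of the larger, so the pair has a certificate. Hence the balls are disjoint whenever nothing is pending.

Let $\mathcal Q_r$ be the resulting partition. The proof of Lemma B.2 gives $\mathcal P_r(Y)\preceq\mathcal Q_r$. Every merge made by time $r$ is allowed exactly at time $r+r_0$, so $\mathcal Q_r\preceq\mathcal P_{r+r_0}(Y)$.

The upper bound in Proposition B.3 used only closeness of the points, (8) and (9). It therefore shows that the weights and addresses computed from $\mathcal Q_r$ approximate $\mu_X$ to within $\lesssim\eta$. Discard the atoms of weight less than $P\eta$. The remaining addresses are within $1/4$ of the true ones, so they form a valid atom list.

*Number of certificates.* Suppose $p$ registers in class $j$. All points within $2^{j-1}$ of $y_p$ lie in its ball, and they join its block before the next registration. If one of them later leads this block, its size has at least doubled and its class exceeds $j$.

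Thus the leaders that ever register in class $j$ are more than $2^{j-1}$ apart. Store the points in a grid of mesh $2^j$. By packing, registrations in this class inspect each point $O(1)$ times. There are $O(\log(n/\eta))$ classes, so the whole simulation costs $\tilde O(n)$.

### The ring and circle layers

Sorting and prefix sums give all $\sigma_j$ and, within each ring, all $\Theta_j$. For $m\ge0$, the sums in (4) are Taylor coefficients of functions of the form
$$\sum_j\frac{c_j}{1-te^{i\Theta_j}},$$
and negative $m$ are handled by reversing the angles. For a ring with $k$ members, fast polynomial arithmetic gives the required $O(k)$ coefficients in $\tilde O(k)$ operations. The rings have $O(n)$ members in total.

For the circle layer, place the nonzero entries in a two-dimensional range tree, with coordinates given by index and by rank of modulus. Store gcds of the integers $r_j$, so that the gcd over any rectangle can be found in polylogarithmic time. Binary search then finds each change of the running gcd in the counting argument of Proposition B.5. This lists $O(n\log n)$ pairs, including all those with $\omega_{jk}>0$. A further binary search gives each $t_{jk}$, and repeated squaring evaluates (5).

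These layers are run for a bounded number of axes. Hashing and pooling cost $\tilde O(n)$ by Lemma B.6. This completes the proof of Theorem 3.1. ∎
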